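# Bounded-Regret Defense Against Learning Attackers in Stochastic Reward Poisoning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the repeated game of Nika, Singla and Radanovic (2023), in which a defender tunes its defense against an adaptive reward-poisoning attacker while the true rewards are i.i.d. Their main theorem and its corollary assert regret $O(\log T)$, $\tilde O(T^{1/4})$ and $\tilde O(T^{1/3})$ against fixed, Hedge and optimistic attackers. We show that no algorithm attains these rates uniformly over instances, so the theorem is false as stated. We then propose *Steer-DARP*, which on almost every instance replaces all three rates by a constant independent of $T$. The game may be general-sum, both cost matrices are unknown, and the noise need not vanish. The guarantee covers Hedge, Optimistic Hedge and related regularized attackers, at all step sizes up to $(\log T)^{-3}$ outside a window around $T^{-1/2}$. We prove that this window is necessary and that its dependence on the confidence level is optimal. Against arbitrary attackers, Steer-DARP keeps the optimal $O(\sqrt T)$ regret.

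## 1 INTRODUCTION

A reinforcement learning agent trained on poisoned rewards can be led to a policy of the attacker's choosing. Defenses usually have a hyperparameter whose best value depends on the attack. If the attacker adapts, this value has to be learned online.

Nika et al. (2023) model the problem as a game between an attacker with $E$ parameter values and a defender with $D$ values. Their main result, Theorem 3, concerns stochastic environments. It asserts that, with probability $1-\delta$, their algorithm OMDUCB-DARP has regret at most

$$\eta^{\mathcal A}+\eta^{\mathcal A}\sum_{t=2}^T\|\phi_t-\phi_{t-1}\|_1^2+\frac{f_{\max}}{\eta^{\mathcal D}}+\frac{\eta^{\mathcal A}}2\log\frac{\pi^2ED}{3\delta}\,\log T. \tag{1}$$

Here $\phi_t$ is the attacker's mixed strategy, $\eta^{\mathcal D}\le\eta^{\mathcal A}\le1$ are step sizes, and $f_{\max}$ is a constant. They derive rates for specific attackers and ask whether these are optimal.

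The answer has two parts. In the worst case over instances, the rates are unattainable. On almost every fixed instance, they can be improved to a constant. The difficulty is that a learning attacker may hover where the defender is nearly indifferent, and there estimation errors cost order $\sqrt T$. Our defender pays for these errors with negative regret that it collects from the attacker's own movement.

### 1.1 Our Contributions

- We prove that Steer-DARP has regret $O(\log(1/\delta))$ with probability $1-\delta$ on almost every game. This holds against regularized attackers with step size $\eta\le(\log T)^{-3}$, provided $\max\{\eta^2T,1/(\eta^2T)\}\gtrsim\log(1/\delta)$ (Theorem 1).
- We show that (1) is false and that the worst-case rate is $\sqrt T$, even against an attacker that never moves (Proposition 2).
- We show that the last condition on $\eta$ is necessary up to a constant, for almost every game in an open set (Theorem 2).

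### 1.2 Other Related Work

**Fast rates in online learning and games.** With exact payoffs, self-play regret has been reduced from $T^{1/4}$ (Syrgkanis et al., 2015) to polylogarithmic (Daskalakis et al., 2021) and then to a constant (Liu et al., 2026; Abbadi et al., 2026; Ha, 2026). Under persistent additive noise, the bounds of Hsieh et al. (2022) for games and the variation bounds of Sachs et al. (2022) are of order $\sqrt T$. Constant bounds for stochastic experts need one action to lead by a gap (Mourtada and Gaïffas, 2019; Ito, 2021), which fails at a mixed equilibrium.

Maiti et al. (2023) study noisy matrix feedback in zero-sum games. They obtain instance-dependent polylogarithmic bounds on the weaker Nash regret. They also show that an unrestricted opponent can force $\Omega(\sqrt T)$ external regret in a fixed, known game, so some assumption on the attacker is needed. To our knowledge, no earlier result gives horizon-free external regret in almost every general-sum game with additive noise.

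**Strategizing against learners.** Deng et al. (2019) study how to exploit no-regret opponents. Closest to our work, Assos et al. (2024) show that in a known zero-sum game one can gain order $1/\eta$ from Hedge's transient, and order $\eta T$ by alternating around a minimax strategy. Su and Vlatakis-Gkaragkounis (2026) treat regularized learners with noisy scores. These two sources of gain are due to those works. Their benchmark is the value of the game, whereas we must beat every fixed action in an unknown general-sum game.

We borrow three further ideas. Zhang et al. (2025) recover an opponent's payoffs from its mirror-descent iterates. Generating a drift from the area of a loop is classical in nonholonomic control (Brockett, 1982). Switching to a safe algorithm when a monitor fires is also standard (Bubeck and Slivkins, 2012).

## 2 PROBLEM SETUP

This section recalls the model and specifies the attackers we consider.

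### 2.1 Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the largest absolute entry of a matrix, and $e_j$ for the basis vectors. Scalar functions act on vectors coordinatewise.

Let $\rho(\pi,R)\in[0,1]$ be the normalized return of policy $\pi$ under reward $R$. An attack with parameter $\epsilon_i$, $i\in[E]$, replaces the true reward $\overline R$ by $\widehat R=\mathcal A(\overline R,\epsilon_i)$. A defense with parameter $\theta_j$, $j\in[D]$, outputs the policy $\mathcal D(\widehat R,\theta_j)$. The true rewards $\overline R_t$ are i.i.d., and the defender's cost matrix in round $t$ is

$$\overline G_t[i,j]=1-\rho\big(\mathcal D(\mathcal A(\overline R_t,\epsilon_i),\theta_j),\overline R_t\big).$$

The attacker's cost matrix $\overline C_t\in[0,1]^{E\times D}$ is also a function of $\overline R_t$. We call the pair of means $(G,C)$ the *game*. Let $\widetilde G_t$ be the average of $\overline G_1,\dots,\overline G_{t-1}$, with $\widetilde G_1=0$.

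### 2.2 Interaction Between Attacker And Defender

In round $t$, the attacker and the defender choose mixed strategies $\phi_t$ and $y_t$. Then $\overline R_t$ is drawn, and the defender observes $\overline G_t$ and $\phi_t$. Define

$$\mathrm{Reg}_j(t)=\sum_{s\le t}\phi_s^\top G(y_s-e_j),\qquad \mathrm{Reg}(t)=\max_j\mathrm{Reg}_j(t).$$

This is the feedback model of Theorem 3 of Nika et al., and $\mathrm{Reg}(T)$ is their $Reg^*_{\mathcal D}(T)$. Replacing $G$ by $\widetilde G_s$ in the $s$-th term gives the observable quantities $\widehat{\mathrm{Reg}}_j(t)$ and $\widehat{\mathrm{Reg}}(t)$.

Let $\psi$ be continuous on $[0,1]$ and $C^3$ on $(0,1]$, with $\psi''\ge1$ and $\psi'(0+)=-\infty$. Let $Q(z)$ maximize $\langle z,\phi\rangle-\sum_i\psi(\phi(i))$ over the simplex. The map $Q$ is 1-Lipschitz, its values have full support, and $\psi'(Q(z))-z$ is a constant vector.

A *regularized attacker* starts from a fully supported $\phi_1$ and plays

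$$\phi_t=Q\Big(\psi'(\phi_1)-\eta\Big(\sum_{s<t}\ell_s+\lambda\ell_{t-1}\Big)\Big),\qquad\lambda\in[0,1],\quad\ell_0=0. \tag{2}$$

Its feedback $\ell_t\in[0,1]^E$ has conditional mean $Cy_t$ given the past. For example, $\ell_t$ may be $\overline C_ty_t$, or the column of $\overline C_t$ for the sampled defense parameter.

With $\psi(p)=p\log p$, the choices $\lambda=0$ and $\lambda=1$ give Hedge and Optimistic Hedge. Tsallis regularizers are also covered. The case $\eta=0$ is the fixed attacker, for which we allow any $\phi_1$.

The defender knows $T$, $\psi$ and $\eta$. Nika et al. likewise tune their rates using the horizon, the attacker's method and its step size. The defender does not know $G$, $C$, $\lambda$ or the law of the noise.

## 3 LEARNING THE DEFENSE PARAMETER

We first describe the games covered by our guarantee, then the algorithm. Proofs are in Appendix A.

### 3.1 Regular Games

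A game is *nondegenerate* if no mixed strategy with support size $k$ has more than $k$ pure best responses. Let $(\phi^*,y^*)$ be a Nash equilibrium of such a game, with supports $I$ and $J$. Let $V$ and $U$ be the spaces of zero-sum vectors supported on $I$ and $J$, with orthogonal projections $P_V$ and $P_U$. We use the following standard facts (see von Stengel, 2021):

- There are finitely many equilibria, and in each of them $|I|=|J|$.
- Actions outside the supports are strictly worse than those inside.
- The maps $A=P_VC|_U:U\to V$ and $P_UG^\top|_V:V\to U$ are invertible.

If $|I|\ge2$, we call the equilibrium *mixed*. Using only the coordinates in $I$, we then define

$$H=\big(P_V\,\mathrm{diag}(\psi''(\phi^*))|_V\big)^{-1},\qquad B(u,v)=-(HAu)^\top Gv\quad(u,v\in U).$$

To first order, a cumulative deviation $u$ from $y^*$ moves the attacker by $-\eta HAu$, after which a deviation $v$ costs the defender $\eta B(u,v)$. Put

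$$\kappa_1=\min_{|u|=1}B(u,u),\qquad\kappa_2=\max_{|u|=|v|=1}\big(B(v,u)-B(u,v)\big).$$

**Definition 1.** A game is *regular* if it is nondegenerate, the defender has a unique best response to $\phi_1$, and some equilibrium either is pure or has $\max\{\kappa_1,\kappa_2\}>0$.

**Proposition 1.** *For every $\psi$ and $\phi_1$, Lebesgue-almost every game $(G,C)$ is regular. So is the constant-sum game $(G,1-G)$ for almost every $G$.*

### 3.2 Steer-DARP For Stochastic Environments

Set

$$L=\log(8ED/\delta),\qquad\beta=7\sqrt{TL},\qquad\omega=\max\{\eta\sqrt T,\ 1/(\eta\sqrt T)\}\in[1,\infty].$$

**Algorithm 1 (Steer-DARP).** Follow the slow rule if $\eta<T^{-1/2}$, and the fast rule otherwise. After the first round $t$ with $|\widehat{\mathrm{Reg}}(t)|\ge\beta$, switch permanently to a fresh copy of Hedge, run on the losses $\widetilde G_s^\top\phi_s$ with step size $\sqrt{8\log D/T}$. If a rule calls for an undefined quantity, play $e_1$.

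**Slow rule.** Let $\tau=\sqrt{\eta\beta}+T^{-1/8}$. Let $b_t$ and $j_t$ index the smallest entries of $\widetilde G_t^\top\phi_1$ and $\widetilde G_t^\top\phi_{t-1}$, respectively. If $\phi_{t-1}^\top\widetilde G_t(e_{b_t}-e_{j_t})>\tau$, play $j_t$ and call the round a *deviation*. Otherwise play $b_t$.

**Fast rule.** Let $\gamma=\max\{\sqrt\eta,T^{-1/16}\}$ and $h=\sqrt{(\log T)/\gamma}$.

1. *Explore.* Run epochs $q=1,\dots,\lceil\frac14\log_2T\rceil$, with $n=2^q$. In each epoch, play each $j$ for $n+1$ consecutive rounds $t,\dots,t+n$, and set
$$\widehat Ce_j=\frac{\psi'(\phi_t)-\psi'(\phi_{t+n})}{\eta n}.$$
At the end of the epoch, let $\widehat G$ be the average of all observed matrices, and let $w_q=\sqrt{(L+q)/(2n)}+1/n$. If $(\widehat G,\widehat C)$ has a pure equilibrium $(i,j)$ at which every unilateral change of action costs more than $2w_q$, play $j$ from then on.

2. *Select.* If this never happens, let $n_1=\Theta(T^{1/4})$ be the total length of the epochs. Choose a mixed equilibrium of the last $(\widehat G,\widehat C)$ that maximizes the empirical $\max\{\kappa_1,\kappa_2\}$. Denote its supports by $I,J$, its defender strategy by $\hat y$, and its map $A$ by $\widehat A$. Let $r=\frac12\min_{j\in J}\hat y(j)$.
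   - If empirically $\kappa_1\ge\kappa_2$, take $m=1$, any unit $u\in U$, and $v=0$.
   - Otherwise, take $m=\lceil h\rceil$ and a pair $(u,v)$ attaining the empirical $\kappa_2$.

   For $t>n_1$, let $d_t$ cycle through $ru,\ rv,\ -ru,\ -rv$, holding each value for $m$ rounds.

3. *Steer.* Let $\hat\phi_t$ be the vector supported on $I$, with sum 1, that solves $P_U\widetilde G_t^\top\hat\phi_t=0$. For $t>n_1$, play
$$y_t=\hat y+d_t-f_t,\qquad f_t=\mathrm{clip}\Big(\frac\gamma\eta\,\widehat A^{-1}P_V\big(\psi'(\hat\phi_{t-1})-\psi'(\phi_{t-1})\big)\Big). \tag{3}$$
Here clip is the projection onto the ball of radius $r$ in $U$, so $y_t$ is a probability vector. Only coordinates in $I$ enter $P_V\psi'(\cdot)$.

The feedback $f_t$ holds the attacker near the point where the actions in $J$ are empirically tied. The loop $d_t$ then gains against all of these actions at once.

**Theorem 1.** *Let $T\ge2$ and $\delta\in[1/T,1/2]$.*

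*(a) In every game and against every attacker, Steer-DARP has $\mathrm{Reg}(T)\le15\sqrt{TL}$ with probability at least $1-\delta$.*

*(b) For every regular game there is a constant $K=K(G,C,\psi,\phi_1)$ with the following property. Against every attacker (2) with $0\le\eta\le(\log T)^{-3}$ and $\omega^2\ge KL$,*

$$\mathrm{Reg}(T)\le K\log(8ED/\delta)$$

*with probability at least $1-\delta$. If also $T\ge K$, $\eta\ge T^{-1/2}$, and the game has no pure equilibrium, then $\mathrm{Reg}(T)\le0$ with the same probability.*

**Corollary 1.** *In a regular game, let the attacker be fixed, or follow (2) with $\eta=\tilde\Theta(T^{-p})$ for some $p>0$, $p\ne1/2$. Then $\mathrm{Reg}(T)=O(\log(1/\delta))$ with probability at least $1-\delta$, with a constant independent of $T$. For $\delta=1/T$, the expected regret is $O(\log T)$.*

**Remark 1.** The constant $K$ does not depend on the law of the noise. It does depend on the game, and the next section shows that it must.

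## 4 CHARACTERIZATION OF HARD INSTANCES

We now show that neither the dependence on the game nor the condition on $\omega$ can be removed. Both constructions are reward-poisoning instances, and the proofs are in Appendix B.

**Proposition 2.** *Let $D=2$. For every $T$, every defender, and every attacker whose strategy is a function of the history, some instance has $\mathrm{Reg}(T)\ge\sqrt T/16$ with probability greater than $0.3$.*

Against a constant attacker, with unit step sizes and $\delta=1/4$, the bound (1) is $O(\log T)$. Proposition 2 therefore refutes (1), and it also refutes the three rates derived from it. The proof in Nika et al. (2023, Appendix C.3) replaces $G$ by an entrywise upper bound inside an inner product with a difference of two probability vectors. That difference has entries of both signs, so the step is invalid.

Let $\mathcal O$ be the open set of $2\times2$ games with entries in $(0,1)$ and

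$$G_{11}>G_{12},\qquad G_{21}<G_{22},\qquad C_{11}<C_{21},\qquad C_{12}>C_{22}.$$

**Theorem 2.** *Let $\overline G_t$ have independent Bernoulli entries. Let the attacker follow (2) with $\ell_t=Cy_t$ and $\eta=a/\sqrt T$, so that $\omega=\max\{a,1/a\}$. Consider any defender, which may know $T$, $C$ and the attacker's rule. For every $C$ and almost every $G$ with $(G,C)\in\mathcal O$,*

$$\limsup_{T\to\infty}\mathbb P\big(\mathrm{Reg}(T)\ge\sqrt T\big)\ge e^{-K'\omega^2},$$

*where $K'$ depends only on $(G,C,\psi,\phi_1)$.*

On these games, regret below $\sqrt T$ at confidence $1-\delta$ thus requires $\omega^2\ge\log(1/\delta)/K'$. This matches the condition in Theorem 1 up to the constant.

| Attacker | Asserted by Nika et al. | Worst case over games | Steer-DARP, regular game |
|---|---|---|---|
| Fixed | $O(\log T)$ | $\Theta(\sqrt T)$ | $O(1)$ |
| Hedge, $\eta=\tilde\Theta(T^{-1/4})$ | $\tilde O(T^{1/4})$ | $\Theta(\sqrt T)$ | $O(1)$ |
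| Optimistic Hedge, $\eta=\tilde\Theta(T^{-1/3})$ | $\tilde O(T^{1/3})$ | $\Theta(\sqrt T)$ | $O(1)$ |
| Rule (2), $\eta=a/\sqrt T$ | | $\Theta(\sqrt T)$ | $O(\sqrt T)$, tight a.e. on $\mathcal O$ |

Table 1: Dependence of the regret on $T$ at a fixed small $\delta$.

## 5 CONCLUSIONS AND FUTURE DIRECTIONS

In almost every stochastic poisoning game, a defender can keep its regret bounded against a regularized attacker. Among polynomial step sizes, the only exception is the order $T^{-1/2}$, and this exception is unavoidable.

Several questions remain open. We do not treat step sizes above $(\log T)^{-3}$, time-varying step sizes, non-steep regularizers or degenerate games. We have not optimized $K$, and the selection step enumerates equilibria, so it is not efficient in large games.

# Appendix

## A PROOFS OF RESULTS IN SECTION 3

### A.1 Proof Of Proposition 1

Nondegeneracy and uniqueness of the best response to $\phi_1$ hold once $G$ and $C$ each avoid a null set. We assume both.

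We use the index theorem of Shapley (1974), with the sign convention of von Stengel (2021). In a nondegenerate game with positive payoff matrices $M$ and $M'$, an equilibrium with supports $I,J$ of size $k$ has index

$$(-1)^{k+1}\,\mathrm{sign}(\det M_{IJ}\det M'_{IJ}),$$

and the indices sum to 1. Take $M=2-C$, $M'=2-G$, and an equilibrium of index $+1$. If $k=1$, the game is regular.

Let $k=2$, and write $w=e_i-e_{i'}\in V$ and $u=e_j-e_{j'}\in U$ with $i<i'$ and $j<j'$. We have $M_{IJ}y^*_J=z\mathbf 1$ for some $z>0$. Multiplying by $\mathbf 1^\top\mathrm{adj}(M_{IJ})$ gives $\det M_{IJ}=-z\,w^\top Cu$. In the same way, $\det M'_{IJ}$ is a positive multiple of $-w^\top Gu$. Index $+1$ therefore means $(w^\top Cu)(w^\top Gu)<0$. Since $B(u,u)$ is a positive multiple of $-(w^\top Cu)(w^\top Gu)$, we get $\kappa_1>0$.

Let $k\ge3$. Fix $G$, $I$ and $J$. These determine $\phi^*$ and $H$. We have $B(u,v)=-\langle P_UG^\top HAu,v\rangle$ with $P_UG^\top H$ invertible, so the linear map $C\mapsto B$ is onto the bilinear forms on $U$. Since $\dim U\ge2$, the matrices $C$ that make $B$ symmetric form a proper subspace. By Fubini's theorem and a union over $(I,J)$, almost every game has $\kappa_2>0$ at all equilibria with $k\ge3$.

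Finally, if $C=1-G$, then $B(u,u)=\langle HP_VGu,P_VGu\rangle>0$ for $u\ne0$ at every mixed equilibrium. □

### A.2 Proof Of Theorem 1(a)

**Lemma 1.** *On an event of probability at least $1-\delta/8$ that depends only on the matrices $\overline G_t$, every sequence of plays satisfies*

$$|\mathrm{Reg}_j(t)-\widehat{\mathrm{Reg}}_j(t)|\le6\sqrt{TL}\qquad\text{for all }j\text{ and }t\le T.$$

*On this event, Steer-DARP has $\mathrm{Reg}(T)\le15\sqrt{TL}$. It has $\mathrm{Reg}(T)\le0$ if it switches at a time when $\widehat{\mathrm{Reg}}(t)\le-\beta$.*

*Proof.* Let $S=\sum_{t=2}^T\|\widetilde G_t-G\|$. The difference to be bounded is at most $1+2S$. The sub-Gaussian maximal inequality gives

$$\mathbb ES\le\sum_{n<T}\sqrt{\frac{\log(2ED)}{2n}}\le\sqrt{2TL}.$$

Changing $\overline G_s$ changes $S$ by at most $\sum_{n=s}^{T-1}1/n$. The squares of these numbers sum to $\sum_{n,n'<T}1/\max\{n,n'\}\le2T$. By McDiarmid's inequality, $S\le(1+\sqrt2)\sqrt{TL}$ except with probability $e^{-L}\le\delta/8$. This proves the first claim.

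Up to and including the switch, $\widehat{\mathrm{Reg}}\le\beta+1$. Afterwards, Hedge adds at most $\sqrt{(T/2)\log D}\le\sqrt{TL}$ to each $\widehat{\mathrm{Reg}}_j$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Both remaining claims follow from $\beta=7\sqrt{TL}$. □

### A.3 Proof Of Theorem 1(b): Conventions

Constants $c>0$ and those hidden in $O(\cdot)$ depend only on $(G,C,\psi,\phi_1)$. The constant $K$ is chosen last. Since $\mathrm{Reg}(T)\le T$, we may assume $T\ge K$. The symbol $o(1)$ denotes a quantity that tends to 0 as $T\to\infty$, uniformly in $t,\eta,\lambda,\delta$ and the noise. Note that $L=O(\log T)$.

We analyze the *uninterrupted run*, in which the slow or fast rule is followed for all $T$ rounds. It agrees with the actual run up to the switch. By Lemma 1, it suffices to show that this run has $\widehat{\mathrm{Reg}}(t)<\beta$ up to some time $t_*\le T$ at which

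$$\widehat{\mathrm{Reg}}(t_*)\le-\beta,\qquad\text{or}\qquad t_*=T\ \text{ and }\ \mathrm{Reg}(T)\le O(L). \tag{4}$$

Let $\nu_s$ be bounded martingale differences, and let $a_s$ be weights fixed before the sum begins. Azuma's inequality gives

$$\Big|\sum_sa_s\nu_s\Big|=O\Big(\big(\log T\sum_sa_s^2\big)^{1/2}\Big) \tag{5}$$

except with probability $T^{-4}$. We apply (5) to $O(T)$ sums, with total failure probability at most $\delta/8$. In particular, for all $t\le T+1$,

$$\|\widetilde G_t-G\|=O\big(\sqrt{(\log T)/t}\big),\qquad\Big|\sum_{s<t}(\ell_s-Cy_s)\Big|=O\big(\sqrt{t\log T}\big). \tag{6}$$

Each rule needs further events of total failure probability at most $\delta/2$. We work on the intersection of all these events with that of Lemma 1.

### A.4 Proof Of Theorem 1(b): The Slow Rule

Here $\eta\beta=7\sqrt L/\omega\le7/\sqrt K$, so $\tau$ is as small as we wish.

Let $b$ be the best response to $\phi_1$, with margin $\Delta>0$. Hoeffding's inequality gives $\mathbb P(b_t\ne b)\le De^{-(t-1)\Delta^2/2}$. Hence $b_t=b$ for all $t>n_0$, where $n_0=O(L)$, except with probability $\delta/4$. By the maximal form of Azuma's inequality, all partial sums of $\ell_t-Cy_t$ are $O(\beta)$, except with probability $\delta/4$.

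If $\eta=0$, there are no deviations and $\mathrm{Reg}(t)\le n_0$ throughout, which gives (4). Assume now that $\eta>0$.

**Single rounds.** By (2), $|\phi_t-\phi_{t-1}|=O(\eta)$. A deviation in round $t$ implies

$$(\phi_{t-1}-\phi_1)^\top\widetilde G_t(e_{b_t}-e_{j_t})>\tau,$$

and hence $t\ge c\tau/\eta\ge cT^{3/8}$. So no round $t\le T^{1/3}$ is a deviation.

For $t>T^{1/3}$, (6) shows that $\widetilde G_t^\top\phi_{t-1}$ is entrywise within $\tau/4$ of $G^\top\phi_t$. Define the Lipschitz function $g(\phi)=\max_j\phi^\top G(e_b-e_j)$. In these rounds:

- A deviation lowers $\mathrm{Reg}_b$ by at least $\tau/2$, and so requires $g(\phi_t)\ge\tau/2$.
- A deviation occurs whenever $g(\phi_t)>2\tau$.
- No $\mathrm{Reg}_j$ rises by more than $2\tau$.

Let $N_t$ count the deviations up to time $t$. Then

$$\mathrm{Reg}_b(t)\le n_0-\tau N_t/2. \tag{7}$$

There is a constant $s_0>0$ such that, while $t\le s_0/\eta$, the action $b$ is best against $\phi_t$ with margin $\Delta/2$. No deviation occurs in this period, so each round of it after $n_0$ lowers every $\mathrm{Reg}_j$, $j\ne b$, by at least $\Delta/2$. Later rounds add at most $2\tau$ each. Thus, for any constant $s_1$ and all small enough $\tau$,

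$$\mathrm{Reg}_j(t)\le2n_0-ct\qquad\text{for }j\ne b\text{ and }t\le\min\{T,s_1/\eta\}, \tag{8}$$

where $c$ depends on $s_1$.

Let $\Phi(s)=Q(\psi'(\phi_1)-sCe_b)$ be the attacker's noiseless path against $b$. Since $Q$ is Lipschitz,

$$|\phi_t-\Phi(\eta t)|=O\big(\eta(N_{t-1}+n_0+\beta)\big)=O(\eta N_{t-1}+\tau^2). \tag{9}$$

**Case 1: $g(\Phi(s))=0$ for all $s\ge0$.** At a first deviation, (9) would give $\tau/2\le g(\phi_t)=O(\tau^2)$. So there is none.

By nondegeneracy, the attacker has a unique best response $i$ to $b$, and $\Phi(s)\to e_i$. Continuity gives $g(e_i)=0$, and nondegeneracy makes $b$ the unique best response to $e_i$. By (9), there is a constant $s_1$ such that $b$ is a best response to $\phi_t$ for all $t\ge s_1/\eta$. Together with (7) and (8), this gives $\mathrm{Reg}(t)\le2n_0$ for all $t\le T$.

**Case 2: $g(\Phi(s))\ge c$ on some interval $[s_2,s_1]$ with $0<s_2<s_1$.** By (7) and (8), $\mathrm{Reg}(t)\le2n_0$ up to time $t_*=\min\{T,\lfloor s_1/\eta\rfloor\}$.

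Suppose that $t_*<T$. If $\eta N_{t_*}$ is below a small constant, then (9) gives $g(\phi_t)>2\tau$ for all $t\in[s_2/\eta,t_*]$, so all these rounds are deviations. In either case, $N_{t_*}\ge c/\eta$. Using (7), (8) and $\tau^2\ge\eta\beta$, we get

$$\mathrm{Reg}(t_*)\le2n_0-c\tau/\eta\le2n_0-c\beta/\tau\le-2\beta.$$

Since $2n_0<\sqrt{TL}$, Lemma 1 yields (4) in both cases. □

### A.5 Proof Of Theorem 1(b): The Fast Rule With A Pure Equilibrium

By (2), the column $\widehat Ce_j$ equals

$$\frac1n\sum_{s=t}^{t+n-1}\ell_s+\frac\lambda n(\ell_{t+n-1}-\ell_{t-1})$$

up to a constant vector. Such constants affect neither the equilibria nor $\widehat A$, so we ignore them. By the Azuma–Hoeffding inequality, $\|\widehat C-C\|\le w_q$ and $\|\widehat G-G\|\le w_q$ in every epoch that is run, except with probability $\sum_q4ED\,e^{-L-q}\le\delta/2$.

The test therefore accepts only true pure equilibria. If one exists, it is strict, and the test succeeds within $n_0=O(L)$ rounds.

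Put $t_1=\lceil1/\eta\rceil+n_1+2$. Since $1/\eta=\sqrt T/\omega$, the ratio $t_1/\sqrt T$ is as small as we wish.

**Lemma 2.** *Let $(\phi^*,y^*)$ be an equilibrium with supports $I,J$, and let $\mu_t=\sum_{i\notin I}\phi_t(i)$. Suppose that $|\sum_{s<t}(y_s-y^*)|\le O(t_1)+o(1)t$ for all $t\le T$. Then $\sum_{t\le T}\mu_t=O(t_1)$.*

*Proof.* Let $i\notin I$, so that $(e_i-\phi^*)^\top Cy^*\ge c$. Take the inner product of $\psi'(\phi_t)$ with the zero-sum vector $e_i-\phi^*$, and apply (2) and (6). We have $\langle\phi^*,\psi'(\phi_t)\rangle\le\psi'(1)$, $\eta t_1\ge1$, and $\sqrt{t\log T}\le t/\log T+\log^2T$. It follows that

$$\psi'(\phi_t(i))\le\psi'(1)-c\eta\,(t-O(t_1)).$$

Hence

$$\sum_t\phi_t(i)=\int_0^1\#\{t:\phi_t(i)>p\}\,dp\le O(t_1)+\frac1{c\eta}\int_0^1\big(\psi'(1)-\psi'(p)\big)\,dp.$$

The last integral is finite because $\psi$ is continuous on $[0,1]$. □

Suppose the rule commits to the equilibrium $(i,j)$. Then $\mathrm{Reg}_j(t)\le n_0$. For $j'\ne j$, each round after commitment adds at most $-c+2\mu_t$ to $\mathrm{Reg}_{j'}$. Lemma 2 then gives $\mathrm{Reg}_{j'}(t)\le O(t_1)-ct$. Thus $\mathrm{Reg}(t)<\sqrt{TL}$ throughout, and $\mathrm{Reg}(T)\le n_0$. With Lemma 1, this gives (4). □

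### A.6 Proof Of Theorem 1(b): The Fast Rule Without A Pure Equilibrium

Let $\alpha=T^{-1/8}\sqrt{\log T}$. From $\eta\le(\log T)^{-3}$ we obtain

$$\gamma h=o(1),\qquad\eta h^2=o(1),\qquad\alpha/\gamma=o(1),\qquad1\le h\le1/\gamma\le T^{1/16}. \tag{10}$$

The last empirical game is within $O(\alpha)$ of $(G,C)$, and $\|\widetilde G_t-G\|=O(\alpha)$ for all $t\ge n_1$.

By compactness, every equilibrium of a nearby game is close to an equilibrium of $(G,C)$. Unused actions are strictly worse, so the two have the same supports. The first therefore solves a perturbation of the nonsingular linear system that defines the second. Conversely, the solution of each perturbed system is an equilibrium.

So the selected equilibrium corresponds to a true equilibrium $(\phi^*,y^*)$ with supports $I,J$. The strategies and the maps $A,H,B$ of the two differ by $O(\alpha)$. From now on, $A,H,B$ are the true ones. We have $r\ge c$, and by regularity one of the following holds:

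- **(P)** $m=1$, $v=0$, and $\kappa_1\ge c$.
- **(R)** $m=\lceil h\rceil$ and $B(v,u)-B(u,v)\ge c$.

Below, we apply (5) conditionally on the history at time $n_1$. Define

$$\chi_t=\tfrac1\eta A^{-1}P_V\big(\psi'(\hat\phi_t)-\psi'(\phi_t)\big),\qquad X_t=\sum_{n_1<s<t}d_s,\qquad x_t=\chi_t-X_t-\lambda A^{-1}P_V\ell_{t-1}.$$

Then $|X_t|=O(m)=O(h)$. Also $f_t=\mathrm{clip}(\gamma F\chi_{t-1})$, where $F=\widehat A^{-1}A=\mathrm{Id}+O(\alpha)$.

The vector $\xi_t=A^{-1}P_V(\ell_t-Cy_t)$ is a bounded martingale difference. Since $P_VCy^*=0$, for $t>n_1$ we have

$$A^{-1}P_V\ell_t=y_t-y^*+\xi_t=d_t-f_t+\xi_t+O(\alpha). \tag{11}$$

Write $P_V\psi'(\hat\phi_t)=Z(\widetilde G_t)$, where $Z$ is $C^2$ near $G$. Since $\widetilde G_{t+1}-\widetilde G_t=(\overline G_t-\widetilde G_t)/t$,

$$Z(\widetilde G_{t+1})-Z(\widetilde G_t)=\tfrac1tZ'(G)(\overline G_t-G)+O(\alpha/t).$$

Combining this with (2) and (11) gives, for $t\ge t_1$,

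$$x_{t+1}=x_t-f_t+\nu_t+O(\alpha),\qquad|\chi_t-\chi_{t-1}|=O(1). \tag{12}$$

Here $\nu_t=\xi_t+(\eta t)^{-1}A^{-1}Z'(G)(\overline G_t-G)$. It is a bounded martingale difference because $\eta t\ge1$.

The next lemma shows that the feedback holds the attacker in place.

**Lemma 3.** *There is a deterministic $t_2=O(t_1)$, with $t_2>t_1$, such that for $t_2\le t\le T+1$,*

$$|x_t|+|\chi_t|=O(h),\qquad f_t=\gamma F\chi_{t-1}=O(\gamma h).$$

*Proof.* Let $z_{t_1}=0$ and $z_{t+1}=(1-\gamma)z_t+\nu_t$. By (5), $|z_t|=O(h)$. Put $p_t=x_t-z_t$. Then $\chi_{t-1}=p_t+O(h)$, and $|p_{t_1}|=O(t_1)$ by (2).

The map clip is 1-Lipschitz. Moreover, $|\mathrm{clip}(Fw)-\mathrm{clip}(w)|=O(\alpha)$ for every $w\in U$. For $|w|\le2r$ this follows from the Lipschitz bound. Otherwise both vectors are clipped, and their directions differ by $O(\alpha)$. Hence $f_t=\mathrm{clip}(\gamma p_t)+O(\gamma h)$, and (12) gives

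$$|p_{t+1}|\le|p_t|-\min\{r,\gamma|p_t|\}+O(\gamma h).$$

By (10), the last term is at most $r/2$. So $|p_t|$ falls to at most $r/\gamma$ within $O(t_1)$ rounds and stays there. From then on, $|p_{t+1}|\le(1-\gamma)|p_t|+O(\gamma h)$. After $\gamma^{-1}\log T=O(t_1)$ further rounds, $|p_t|=O(h)$. The bounds on $x_t$ and $\chi_t$ follow, and clipping is inactive because $\gamma h=o(1)$. □

Next we compute the gain from the loop.

**Lemma 4.** *Let $j\in J$, $t_2\le t\le T$ and $N=t-t_2+1$. Then*

$$\sum_{s=t_2}^tB(\chi_s,y_s-e_j)\le-cmN+O(T^{1/4}).$$

*Proof.* Sums run over $t_2\le s\le t$ unless marked otherwise. Call a quantity *negligible* if its size is at most $o(1)mN+O(T^{1/4})$. By (10), $hm$ and $h/\gamma$ are negligible. So is

$$\gamma^{-1}\sqrt{N\log T}\le N/\log T+\gamma^{-2}\log^2T,$$

and hence so is $m\sqrt{N\log T}$. We split $y_s-e_j=(\hat y-e_j)-f_s+d_s$.

*The constant part.* Summing (12) and using (5) gives

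$$\sum f_s=O\big(h+\sqrt{N\log T}+\alpha N\big).$$

By Lemma 3, $\sum\chi_s=\gamma^{-1}F^{-1}\sum f_s+O(h)$, which is negligible. So $\sum B(\chi_s,\hat y-e_j)$ is negligible.

*The feedback part.* By Lemma 3, (12) and $\alpha h=o(1)$, we have $f_s=\gamma\chi_s+O(\gamma)$. Hence

$$-B(\chi_s,f_s)=-\gamma B(\chi_s,\chi_s)+O(\gamma h).$$

In case (P) this is at most $O(\gamma h)=o(1)$. In case (R) it is $O(\gamma h^2)=o(1)m$. In both cases the sum is bounded above by a negligible quantity.

*The loop part.* By (11) and Lemma 3,

$$\chi_s=X_s+\lambda d_{s-1}+x_s+\lambda\xi_{s-1}+O(\gamma h).$$

The last two terms contribute $O(\sqrt{N\log T}+\gamma hN)$ to $\sum B(\chi_s,d_s)$, which is negligible. For the term $x_s$, summation by parts gives

$$\sum B(x_s,d_s)=B(x_{t+1},X_{t+1})-B(x_{t_2},X_{t_2})-\sum B(x_{s+1}-x_s,X_{s+1}).$$

By (12) and (5), this is $O(hm+m\gamma hN+m\sqrt{N\log T})$, which is also negligible.

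The remaining summand $B(X_s+\lambda d_{s-1},d_s)$ has period $4m$. The four legs of a period contribute to $r^{-2}\sum B(X_s,d_s)$ the amounts

$$\tbinom m2B(u,u),\qquad m^2B(u,v)+\tbinom m2B(v,v),\qquad-\tbinom{m+1}2B(u,u)-m^2B(v,u),\qquad-\tbinom{m+1}2B(v,v).$$

Therefore

$$\sum_{\text{period}}B(X_s,d_s)=-r^2m^2\big(B(v,u)-B(u,v)\big)-r^2m\big(B(u,u)+B(v,v)\big).$$

In case (P), every second $d_s$ is zero, so $B(d_{s-1},d_s)=0$. In case (R), these terms total $O(m)$ per period, and $m\to\infty$. In both cases a full period contributes at most $-cm^2$. Incomplete periods contribute $O(m^2)$, which is negligible. □

It remains to relate $B$ to the regret. Consider the map

$$\Psi(\phi)=\Big(P_V\psi'(\phi),\ \sum_{i\in I}\phi(i)\Big),\qquad\phi\in(0,1]^I.$$

It is injective. Indeed, if two points have the same image, their values of $\psi'$ differ by a constant vector, and monotonicity together with equal sums forces this constant to be zero. The derivative of $\Psi$ at $\phi^*$ is invertible. So $\Psi^{-1}$ is $C^2$ near $\Psi(\phi^*)$, and its derivative along $V$ at that point is $H$.

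Let $s\ge t_2$, and restrict $\phi_s$ to $I$. We have

$$\Psi(\hat\phi_s)=\Psi(\phi^*)+O(\alpha),\qquad\Psi(\phi_s)=\Psi(\hat\phi_s)-(\eta A\chi_s,\ \mu_s).$$

If $\mu_s$ is below a small constant, Taylor's theorem gives

$$\phi_s-\hat\phi_s=-\eta HA\chi_s+O(\alpha\eta h+\eta^2h^2+\mu_s)=-\eta HA\chi_s+o(1)\eta+O(\mu_s). \tag{13}$$

For larger $\mu_s$, (13) holds trivially.

Let $j\in J$. Then $y_s-e_j\in U$, so $\hat\phi_s^\top\widetilde G_s(y_s-e_j)=0$ exactly. By (13) and $\alpha h=o(1)$,

$$\phi_s^\top\widetilde G_s(y_s-e_j)=\eta B(\chi_s,y_s-e_j)+o(1)\eta+O(\mu_s).$$

Let $j\notin J$. Then $j$ is strictly worse against $\phi^*$ than the actions in $J$, and $\phi_s=\phi^*+o(1)+O(\mu_s)$. So $\phi_s^\top\widetilde G_s(y_s-e_j)\le-c+O(\mu_s)$.

By (3) and Lemma 3,

$$\Big|\sum_{s<t}(y_s-y^*)\Big|=O\big(t_2+m+(\gamma h+\alpha)t\big).$$

Lemma 2 thus gives $\sum_s\mu_s=O(t_1)$. We now sum over rounds, apply Lemma 4, and bound each round before $t_2$ by 1. This yields

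$$\widehat{\mathrm{Reg}}(t)\le O(t_1)-c\eta t\qquad\text{for all }t\le T.$$

For large $K$, the first term is below $\beta$, and $c\eta T=c\,\omega\sqrt T\ge c\sqrt{KTL}\ge2\beta$. So the first alternative of (4) holds with $t_*=T$. By Lemma 1, the actual run has $\mathrm{Reg}(T)\le0$. This completes the proof of Theorem 1. □

### A.7 Proof Of Corollary 1

Either $\omega=\infty$, or $\omega^2$ grows polynomially in $T$, while $L=O(\log T)$. So the hypotheses of Theorem 1(b) hold for all $T$ above a threshold that does not depend on $\delta$. Below it, the regret is at most the threshold. For $\delta=1/T$, the failure event adds at most 1 to the expectation. □

## B PROOFS OF RESULTS IN SECTION 4

Any law of $\overline G_t$, together with any deterministic matrix $C$, arises from a poisoning instance. Take one state, a target action $a_\dagger$, and further actions $a_{ij}$. Set $\overline R_t(a_\dagger)=0$ and $\overline R_t(a_{ij})=1-\overline G_t[i,j]$. The attack with parameter $\epsilon_i$ reports reward $i/E$ for $a_\dagger$ and 0 elsewhere. The defense with parameter $\theta_j$ reads $i$ from this report and plays $a_{ij}$, at cost $C[i,j]$ to the attacker. The true reward carries no information beyond $\overline G_t$.

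### B.1 Proof Of Proposition 2

Let $a=1/(8\sqrt T)$ and $C=0$. Let every row of $\overline G_t$ equal $(1/2,Y_t)$, where $Y_t$ is Bernoulli with mean $1/2+a$ under $\mathbb P_+$ and $1/2-a$ under $\mathbb P_-$. Put $N=\sum_ty_t(2)$. The regret is $aN$ under $\mathbb P_+$ and $a(T-N)$ under $\mathbb P_-$.

The Kullback–Leibler divergence between the two laws of the history is

$$2aT\log\frac{1+2a}{1-2a}\le16a^2T=\frac14.$$

By Pinsker's inequality,

$$\mathbb P_+(N\ge T/2)+\mathbb P_-(N<T/2)\ge1-\sqrt{1/8}>0.6.$$

So in one of the two instances, the regret is at least $aT/2=\sqrt T/16$ with probability greater than $0.3$. □

### B.2 Proof Of Theorem 2

Fix $C$ and all entries of $G$ except $g=G_{11}$. Let $g$ range over a compact interval $\mathcal I\subset(G_{12},1)$. The constants below are uniform on $\mathcal I$ and do not depend on $a$ or on the defender.

Write $p_t=\phi_t(1)$, $q_t=y_t(1)$ and $\bar p=\frac1T\sum_tp_t$. By the definition of $\mathcal O$, there are $\Gamma,\Gamma'>0$ and $p^*,q^*\in(0,1)$ with

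$$\phi_t^\top G(e_1-e_2)=\Gamma(p_t-p^*),\qquad(e_1-e_2)^\top Cy_t=-\Gamma'(q_t-q^*).$$

Let $S=\sum_t(p_t-p^*)(q_t-q^*)$. The attacker's regret against $(p^*,1-p^*)$ equals $-\Gamma'S$.

For $\lambda=0$, rule (2) is follow-the-regularized-leader with a bounded, strongly convex regularizer. Its regret is therefore $O(1/\eta+\eta T)$ on every cost sequence. The term in $\lambda$ moves each iterate by $O(\eta)$, so the same bound holds for all $\lambda\in[0,1]$. Hence $S\ge-O(\omega\sqrt T)$.

The defender's two regrets are

$$\mathrm{Reg}_1(T)=\Gamma\big(S-(1-q^*)T(\bar p-p^*)\big),\qquad\mathrm{Reg}_2(T)=\Gamma\big(S+q^*T(\bar p-p^*)\big).$$

So there is a constant $K_1$ such that

$$|\bar p-p^*|\ge K_1\omega/\sqrt T\quad\Longrightarrow\quad\mathrm{Reg}(T)\ge\sqrt T. \tag{14}$$

The function $p^*(g)=(G_{22}-G_{21})/(g-G_{12}+G_{22}-G_{21})$ has derivative bounded away from zero. Choose $\iota=K_2\omega/\sqrt T$ so that $|p^*(g+\iota)-p^*(g)|\ge2K_1\omega/\sqrt T$ whenever $g$ and $g+\iota$ lie in $\mathcal I$. Every value of $\bar p$ then satisfies the hypothesis of (14) for at least one of these two games.

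The divergence between the two laws of the history is $O(T\iota^2)=O(\omega^2)$. The Bretagnolle–Huber inequality states that $\mathbb P(\mathcal E)+\mathbb P'(\mathcal E^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P,\mathbb P')}$ for every event $\mathcal E$. Write $\pi_T(g)=\mathbb P_g(\mathrm{Reg}(T)\ge\sqrt T)$. Since $\omega\ge1$, there is a constant $K'$ with

$$\pi_T(g)+\pi_T(g+\iota)\ge2e^{-K'\omega^2}.$$

Integrate this over any subinterval $\mathcal I'\subset\mathcal I$, and let $T\to\infty$, so that $\iota\to0$. The reverse Fatou lemma gives

$$\int_{\mathcal I'}\limsup_T\pi_T\ \ge\ \limsup_T\int_{\mathcal I'}\pi_T\ \ge\ |\mathcal I'|\,e^{-K'\omega^2}.$$

By Lebesgue's differentiation theorem, $\limsup_T\pi_T(g)\ge e^{-K'\omega^2}$ for almost every $g\in\mathcal I$. Exhausting $(G_{12},1)$ by compact intervals and applying Fubini's theorem to the other entries of $G$ completes the proof. □
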